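# WHEN DOES UNIQUENESS OF LAGRANGE MULTIPLIERS IMPLY NORMALITY?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In nonlinear programming and in isoperimetric problems, a multiplier is unique exactly when the strict Mangasarian–Fromovitz condition holds. Cortez and Rosenblueth showed that the corresponding normality condition in optimal control is sufficient but not necessary. We determine how much of the equivalence can be saved, for fixed endpoint problems with piecewise continuous controls and linearly independent control gradients of the active constraints. After weakening the condition by testing both one-sided limits at discontinuities, we characterize the processes at which it is equivalent to uniqueness for every cost. Such a process, if normal and of corank $k\ge1$, must have at least $k+1$ saturated segments, and this bound is sharp. We then consider smooth control-affine systems with controls in a cube, no identically zero control field, and the strong accessibility rank condition. The equivalence holds at all their processes if and only if each control field has no zeros and is parallel to its Lie bracket with every field of the system. In particular, it fails for every such system with fewer controls than states.

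*Only connect!*
E. M. Forster

**1. Introduction.** Kyparisis [8] proved that a Lagrange multiplier of a nonlinear program is unique if and only if it satisfies the strict Mangasarian–Fromovitz condition. Uniqueness can therefore be decided from the constraints and the zeros of the multiplier, whatever the sizes of its positive components. Wachsmuth [13] proved that multipliers exist and are unique for all costs minimized at a given point if and only if the active gradients are linearly independent.

Cortez and Rosenblueth [4] carried both theorems over to isoperimetric problems, and the second one to optimal control. In control problems the strict condition becomes normality relative to a set $S_1(\mu)$ determined by the zeros of the multiplier $\mu$. It implies uniqueness [4, Theorem 4.6], but two examples with a discontinuous control show that the converse can fail [4, Examples 4.7 and 4.8].

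Later work changed the condition. Becerril, Cortez and Rosenblueth characterized the uniqueness of a given multiplier for control constraints [2] and for mixed constraints [3]. For cone constraints, the difference between uniqueness and strict qualification conditions had been studied by Shapiro [11]. Strict conditions remain important because of their connection with stability (see [6, 10]). To our knowledge, none of these works identifies the processes, or the control systems, for which the theorem of Kyparisis itself remains true. That is our purpose here.

Two cases are trivial. At a strongly normal process the strict condition always holds, and at a process which is not normal no multiplier is unique. We obtain the following results on the remaining processes, under the rank assumption of Section 3.

- With the definition used in [4], the converse of [4, Theorem 4.6] fails at every one of them, for some cost piecewise continuous in time (Theorem 3.11). Part of this failure comes from ignoring right-hand limits, and the two examples of [4] disappear when these are tested.
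- With both limits tested, the converse holds for all costs if and only if the process has a *sampling property*, which does not involve the cost (Theorem 3.6).
- That property requires at least $k+1$ saturated segments (Theorem 3.8). Here $k$ is the corank of the process, and a saturated segment is an inequality together with a maximal interval of continuity of the control on which it is always active. Thus, for a continuous control with at most one inequality active throughout, the converse holds only in the two trivial cases.
- For the control-affine systems of Section 4, a Lie bracket condition decides whether the converse holds at all processes (Theorem 4.1). It requires at least as many controls as states. When the two numbers agree, the system must split locally into scalar systems.

In all our counterexamples the process is a global minimizer. The costs may depend on time, and we do not require them to be convex.

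The closest result we know belongs to approximation theory. McLaughlin and Somers [9] showed that unique best approximations from a finite dimensional subspace of $C[a,b]$ are always strongly unique only if the subspace is Haar. Proposition 2.4(c) below is of the same kind. The count $k+1$ recalls the Fenchel–Bunt refinement of Carathéodory's theorem (see [5]). We borrow from [4, 13] the device of building costs out of the constraints, and from Krener [7] a construction of bang-bang controls.

**2. Determining sets.** We begin with the underlying geometry. Let $K\subset\mathbb R^d$ be a compact set with finitely many connected components, each of which is therefore open in $K$. Neighborhoods are taken in $K$. For $A\subset K$, let $\hat A$ be the union of the components that meet $A$.

Let $V$ be a Euclidean space of dimension $k$, let $N:K\to V$ be continuous, and write
$$v(s):=\langle N(s),v\rangle\qquad(v\in V,\ s\in K).$$

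**Definition 2.1.** A set $A\subset K$ is *determining* if $v=0$ is the only element of $V$ with $v\ge0$ on $A$. It is *critical* if it is not determining but all its neighborhoods are. We say that $N$ has the *sampling property* if $A$ is determining whenever $\hat A$ is.

In words, the sampling property says that a determining union of components stays determining when each component is replaced by any one of its points. It is automatic when $K$ is finite, as happens in nonlinear programming and in isoperimetric problems.

By separation, $A$ is determining if and only if $\operatorname{cone}N(A)=V$. Here cone denotes the set of finite nonnegative combinations, and $\operatorname{cone}\emptyset=\{0\}$. Hence, if $k\ge1$, then $N$ takes at least $k+1$ nonzero values on any determining set.

**Theorem 2.2.** *The following are equivalent:*

a. *$N$ does not have the sampling property.*

b. *There is a finite critical set.*

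*Proof.* (b) ⇒ (a): If $F$ is critical, its neighborhood $\hat F$ is determining and $F$ is not.

(a) ⇒ (b): Suppose $\hat A$ is determining and $A$ is not. For a unit vector $v$, put $P(v)=\{s\in K\mid v(s)\ge0\}$. The family of those sets $P(v)$ which contain $A$ is nonempty. If $P$ runs through a chain in this family, the sets
$$\{v\in V\mid |v|=1,\ v\ge0\text{ on }P\}$$
are nonempty, compact and nested. They have a common point, so the chain has an upper bound. By Zorn's lemma the family has a maximal member $Z$, which is closed and not determining.

Suppose some neighborhood $O$ of $Z$ is not determining. Then $Z\subset O\subset P(v)$ for a unit vector $v$, and maximality gives $Z=O$. Thus $Z$ is both open and closed, so it contains the determining set $\hat A$. This is impossible. Hence $Z$ is critical.

We now show, by induction on the dimension, that for every subspace $V'\subset V$ there is a finite $F\subset Z$ such that no nonzero $v\in V'$ is nonnegative near $F$. The case $V'=V$ gives (b), and the case $V'=\{0\}$ is trivial.

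Let $V'\neq\{0\}$ and let $N'$ be the orthogonal projection of $N$ onto $V'$. Let $D$ be the compact set of all limits of $N'(s_j)/|N'(s_j)|$, where $N'(s_j)\ne0$ and $s_j$ tends to a point of $Z$. If $0\notin\operatorname{conv}D$, there is a nonzero $v\in V'$ with $\langle a,v\rangle>0$ for all $a\in D$. Since $Z$ is critical, there are points $s_j$ approaching $Z$ with $v(s_j)<0$. A subsequence produces $a\in D$ with $\langle a,v\rangle\le0$, a contradiction.

Therefore $\sum_1^l\lambda_ia_i=0$ for some $a_i\in D$ and $\lambda_i>0$. Each $a_i$ arises at some point of $Z$; let $F_1$ consist of these finitely many points. If $v\in V'$ is nonnegative near $F_1$, all the numbers $\langle a_i,v\rangle$ are nonnegative, and hence zero. So $v$ lies in the proper subspace $V'\cap a_1^\perp$. Adding to $F_1$ the set given by the induction hypothesis for this subspace completes the proof. □

The next lemma will provide the unique multipliers.

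**Lemma 2.3.** *Let $k\ge1$, and let $Z\subset K$ be a closed set all of whose neighborhoods are determining. There is a nonnegative $M\in C^\infty(\mathbb R^d)$ with zero set $Z$ such that $M+v\ge0$ on $K$ only for $v=0$.*

*Proof.* The set $Z$ is not empty, since $k\geq1$. Put $O_j=\{s\in K\mid\operatorname{dist}(s,Z)\le1/j\}$ and
$$\omega_j=\min_{|v|=1}\ \max_{s\in O_j}\,(-v(s)).$$
These numbers are positive by compactness, and they do not increase with $j$. Choose smooth functions $\psi_i:\mathbb R^d\to[0,1]$ equal to $0$ where $\operatorname{dist}(\cdot,Z)\le1/(i+1)$ and to $1$ where $\operatorname{dist}(\cdot,Z)\ge1/i$. Define
$$M=\sum_{i\ge1}2^{-i}\min\{\omega_i,\|\psi_i\|_{C^i}^{-1}\}\,\psi_i .$$
Then $M$ is smooth and vanishes exactly on $Z$. Only the terms with $i\ge j$ contribute on $O_j$, so $M\le2^{1-j}\omega_j$ there. If $M+v\ge0$ on $K$, it follows that $\omega_j|v|\le2^{1-j}\omega_j$ for all $j$. Hence $v=0$. □

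We end with three consequences of the sampling property. Call a subspace of $V$ *balanced* if it equals $\operatorname{cone}N(A)$ for some $A\subset K$.

**Proposition 2.4.** *Suppose $k\ge1$ and $K$ is determining.*

a. *If $N$ has the sampling property, there are at least $k+1$ components on which $N$ has no zero.*

b. *If $N$ has the sampling property and $W$ is maximal among the proper balanced subspaces, then every component that meets $N^{-1}(W)$ is contained in it.*

c. *Suppose that, on each component, $N$ either vanishes identically or has values spanning $V$. Let $K'$ be the union of the components of the second kind. Then $N$ has the sampling property if and only if $0$ is not a convex combination of $k$ or fewer points of $N(K')$.*

*Proof.* (a): Choose one point in each component, taking a zero of $N$ whenever there is one. The resulting set is determining, so $N$ takes at least $k+1$ nonzero values on it.

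(b): Let $W=\operatorname{cone}N(A)$. Suppose $s,s'$ lie in one component, with $N(s)\in W$ and $N(s')\notin W$. Carathéodory's theorem for cones, applied in $V/W$, gives
$$N(s')+\sum_1^l\lambda_iN(s_i)\in W,$$
where $l\ge1$, $\lambda_i>0$, and the $N(s_i)$ are linearly independent modulo $W$. Thus $\operatorname{cone}N(A\cup\{s',s_1,\dots,s_l\})$ is a subspace larger than $W$. By maximality it is $V$.

The set $A\cup\{s,s_1,\dots,s_l\}$ meets the same components. It is not determining, because there is $v\perp W$ with $v(s_i)=1$ for all $i$. This contradicts the sampling property.

(c): Suppose $\sum_1^l\lambda_iN(s_i)=0$ with $1\le l\le k$, $\lambda_i>0$ and $s_i\in K'$. These vectors generate a balanced subspace of dimension less than $k$, which lies in a maximal proper one, $W$. The component of $s_1$ meets $N^{-1}(W)$ and is not contained in it. By (b), the sampling property fails.

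Conversely, suppose it fails, and let $F$ be a finite critical set. If $0\notin\operatorname{conv}N(F\cap K')$, some $v\ne0$ is positive on $F\cap K'$ and hence nonnegative near $F$, which is impossible. So $0$ is a convex combination, with positive coefficients, of affinely independent points of $N(F\cap K')$. If there were $k+1$ of them, $F$ would be determining. There are therefore at most $k$. □

**3. Optimal control.** Let $T=[t_0,t_1]$. Let $f$ and $\varphi$ be $C^1$ maps from $T\times\mathbb R^n\times\mathbb R^m$ to $\mathbb R^n$ and $\mathbb R^q$, and put $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, with $r\geq1$. Piecewise continuous functions are taken continuous at $t_0$ and continuous from the left elsewhere, as in the examples of [4].

The set $S$ of *admissible processes* consists of the pairs $(x,u)$, with $x$ piecewise $C^1$ and $u$ piecewise continuous, such that
$$\dot x=f(t,x,u),\qquad x(t_0)=\xi_0,\qquad x(t_1)=\xi_1,$$
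$$\varphi_\alpha(t,x,u)\le0\quad(\alpha\in R),\qquad\varphi_\beta(t,x,u)=0\quad(\beta\in Q).$$
Problem P($L$) is to minimize $\int_TL(t,x,u)\,dt$ on $S$. A *cost* is a function $L$ such that $L$, $L_x$, $L_u$ are continuous except for jumps at finitely many times. The constraints $\varphi(u)$ of [4] are a special case. We shall not need the global integrable bound imposed there. Each cost constructed below satisfies it after multiplication by a cutoff equal to one near the process.

Fix $(x_0,u_0)\in S$. The jumps of $u_0$ divide $T$ into closed intervals $T_1,\dots,T_\ell$, numbered from left to right. The closure $G$ of the graph of $u_0$ has one component over each of them. We assume throughout:

**Rank assumption.** *At $(t,x_0(t),u)$, for every $(t,u)\in G$, the gradients with respect to $u$ of those $\varphi_i$ which vanish there are linearly independent.*

**Definition 3.1.** Let $\Lambda(L)$ be the set of pairs $(p,\mu)$, with $p$ piecewise $C^1$ and $\mu$ piecewise continuous, which satisfy along $(x_0,u_0)$

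i. $\mu_\alpha\ge0$ and $\mu_\alpha\varphi_\alpha=0$ $(\alpha\in R)$;

ii. $\dot p=-f_x^*p+L_x^*+\varphi_x^*\mu$, except at finitely many times;

iii. $f_u^*p=L_u^*+\varphi_u^*\mu$.

Here $*$ denotes transpose. Let $V$ be the vector space of pairs $v=(z,\nu)$ satisfying these conditions with $L=0$ and without the sign restriction in (i). The *corank* of the process is $k=\dim V$.

Subtracting two multipliers gives the familiar description
$$\Lambda(L)=(p,\mu)+\{(z,\nu)\in V\mid\mu_\alpha+\nu_\alpha\ge0\ (\alpha\in R)\}\tag{1}$$
for any $(p,\mu)\in\Lambda(L)$.

Set $K=R\times G\subset\mathbb R^{m+2}$, and call its components *segments*. A point $(\alpha,t,u)\in K$ is *active* if $\varphi_\alpha(t,x_0(t),u)=0$. A segment is *saturated* if all its points are active.

**Lemma 3.2.** *The map $(z,\nu)\mapsto z(t_0)$ identifies $V$ with a subspace of $\mathbb R^n$. There is a continuous $N:K\to V$, vanishing at all inactive points, such that*
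$$\nu_\alpha(t)=\langle N(\alpha,t,u_0(t)),v\rangle\qquad(v=(z,\nu)\in V,\ \alpha\in R,\ t\in T).$$

*Proof.* By the rank assumption, the matrix $E=\varphi_u\varphi_u^*+\operatorname{diag}(\varphi_1^2,\dots,\varphi_q^2)$, evaluated at $(t,x_0(t),u)$, is positive definite on $G$. Conditions (i) and (iii) give
$$\nu=E^{-1}\varphi_uf_u^*z.\tag{2}$$
Substitution in (ii) yields a linear differential equation for $z$, so $z(t_0)$ determines $v$. The right side of (2) is continuous on $G$ and linear in $v$, and this defines $N$. Finally, the identity $\nu_\alpha\varphi_\alpha=0$ extends to $G$ by continuity. □

For $(p,\mu)\in\Lambda(L)$, consider the subsets of $K$
$$Z_1(\mu)=\{(\alpha,t,u_0(t))\mid\mu_\alpha(t)=0\},$$
$$Z_2(\mu)=Z_1(\mu)\cup\{(\alpha,t,u_0(t+))\mid t<t_1,\ \mu_\alpha(t+)=0\}.$$
The first three notions below restate Definition 4.2 and Notes 4.4 and 4.5 of [4].

**Definition 3.3.** The process is *normal* if $K$ is determining, and *strongly normal* if $k=0$. It is *normal relative to $S_1(\mu)$* if $Z_1(\mu)$ is determining. It is *bilaterally normal relative to $S_1(\mu)$* if $Z_2(\mu)$ is determining.

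Normality relative to $S_1(\mu)$ implies bilateral normality, and the two coincide when $u_0$ and $\mu$ are continuous. The weaker condition still implies uniqueness, because the inequalities in (1) force $v\ge0$ on $Z_2(\mu)$.

**Definition 3.4.** We call $(x_0,u_0)$ a *Kyparisis process* if, whenever it solves P($L$) locally and $\Lambda(L)=\{(p,\mu)\}$, it is bilaterally normal relative to $S_1(\mu)$.

We shall test this property on a special family of costs. A *system of weights* consists of nonnegative functions $M_\alpha\in C^\infty(\mathbb R\times\mathbb R^m)$, $\alpha\in R$, such that $M(\alpha,t,u):=M_\alpha(t,u)$ vanishes at all inactive points of $K$. Put
$$L_M(t,x,u)=-\sum_{\alpha\in R}M_\alpha(t,u)\,\varphi_\alpha(t,x,u).$$

**Lemma 3.5.** *The process solves* P($L_M$) *globally. If $\mu_\alpha(t)=M_\alpha(t,u_0(t))$ for $\alpha\in R$ and $\mu_\beta=0$ for $\beta\in Q$, then $(0,\mu)\in\Lambda(L_M)$ and $Z_2(\mu)=K\cap M^{-1}(0)$. This multiplier is unique if and only if $M+v\ge0$ on $K$ only for $v=0$.*

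*Proof.* The cost is nonnegative along admissible processes and zero along $(x_0,u_0)$. At an inactive point $M_\alpha$ attains its minimum, so its gradient vanishes. Along the process we therefore have $L_x^*=-\varphi_x^*\mu$ and $L_u^*=-\varphi_u^*\mu$ for $L=L_M$, which gives $(0,\mu)\in\Lambda(L_M)$. The remaining assertions follow from (1) and the continuity of $M$ and $N$. □

Polynomial weights will suffice under the following additional hypothesis.

**(A)** The maps $f,\varphi$ are real analytic. In the interior of each $T_j$, the control $u_0$ agrees with a function analytic on a neighborhood of $T_j$. Each inequality is active either on all of $T$ or at finitely many times.

**Theorem 3.6.** *The following are equivalent:*

a. *$(x_0,u_0)$ is a Kyparisis process.*

b. *$N$ has the sampling property.*

*If (b) fails, there is a system of weights such that $\Lambda(L_M)$ is a singleton $\{(0,\mu)\}$ and the process is not bilaterally normal relative to $S_1(\mu)$. Under (A), the weights can be taken to be polynomials.*

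*Proof.* (b) ⇒ (a): Let $(p,\mu)\in\Lambda(L)$ and suppose $Z_2(\mu)$ is not determining. By (b), some $v\ne0$ is nonnegative on every segment that meets $Z_2(\mu)$. On any other segment, the corresponding $\mu_\alpha$ has positive values and positive one-sided limits, so it is bounded away from zero. By (1), $(p,\mu)+\varepsilon v\in\Lambda(L)$ for small $\varepsilon>0$. Thus the multiplier is not unique.

(a) ⇒ (b): Suppose (b) fails, so that $k\ge1$. Theorem 2.2 gives a finite critical set $F$. The closed set $Z=F\cup N^{-1}(0)$ is also critical, and it contains all inactive points. The function $M$ of Lemma 2.3 therefore defines a system of weights. By Lemma 3.5, the process solves P($L_M$), the multiplier is unique, and $Z_2(\mu)=Z$ is not determining. Hence (a) fails.

Now assume (A) as well. By (2), each $v\in V$ is an analytic function of $t$ on each segment, endpoints included. If the inequality $\alpha$ is active at only finitely many times, then $N\equiv0$ on its segments, and we set $M_\alpha=0$. For all other $\alpha$ we set
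$$M_\alpha(t,u)=\prod_{s\in F}|(\alpha,t,u)-s|^{2b}.$$
Only finitely many orders of vanishing occur among the nonzero members of a finite dimensional space of analytic germs. We may thus choose the integer $b\geq1$ so that $2b$ exceeds all the finite orders of elements of $V$ at points of $F$.

Near a point of $F$ with time $t'$, we have $M=O(|t-t'|^{2b})$ on $K$. By the choice of $b$, the inequality $M+v\ge0$ implies $v\ge0$ near $F$, and hence $v=0$. On the other hand, $K\cap M^{-1}(0)$ is contained in $Z$, so it is not determining. Lemma 3.5 completes the proof. □

**Note 3.7.** No other condition on the zeros of the multiplier can do better. Suppose $v=(z,\nu)\ne0$ is nonnegative on $Z_2(\mu)$. Set $\mu'_\alpha=\mu_\alpha+\max\{0,-\nu_\alpha\}$ for $\alpha\in R$ and $\mu'_\beta=0$ for $\beta\in Q$. Then $\mu'$ has the same sets $Z_1$ and $Z_2$ as $\mu$. The process minimizes the cost $-\langle\mu'(t),\varphi\rangle$, which has the two multipliers $(0,\mu')$ and $(0,\mu')+v$.

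We can now state the lower bound.

**Theorem 3.8.** *Let $(x_0,u_0)$ be normal, with corank $k\ge1$.*

a. *If it is a Kyparisis process, it has at least $k+1$ saturated segments. In particular, it is not a Kyparisis process if $u_0$ is continuous and at most one inequality is active on all of $T$.*

b. *Suppose that, on each segment, $N$ vanishes identically or has values spanning $V$. Then it is a Kyparisis process if and only if $0$ is not a convex combination of $k$ or fewer values of $N$ on segments of the second kind.*

*The bound in (a) is attained for every $k\geq1$.*

*Proof.* A segment on which $N$ has no zero is saturated, by Lemma 3.2. Both assertions now follow from Theorem 3.6 and Proposition 2.4.

For sharpness, take $n=k$, $m=k+1$, and
$$\dot x_i=u_i-u_{k+1}\quad(i\le k),\qquad\varphi_\alpha=u_\alpha\le0\quad(\alpha\le k+1),$$
with $(x_0,u_0)\equiv(0,0)$. Then $V=\mathbb R^k$ and there are $k+1$ segments. On them $N$ has the constant values $e_1,\dots,e_k$ and $-\sum e_i$. So $K$ is determining and the sampling property holds. □

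**Example 3.9.** For a simple instance of (a), take $T=[-1,1]$ and
$$f=tu,\qquad\varphi=u,\qquad L=u^2-t^2u,\qquad(x_0,u_0)\equiv(0,0).$$
Here $p$ is constant and $\mu(t)=t^2+pt\ge0$, so $p=0$. The only zero of $\mu$ is $t=0$, and the element $(z,\nu)=(1,t)$ of $V$ is nonnegative there. Thus the multiplier is unique, while bilateral normality fails.

**Example 3.10.** Identify $\mathbb R^2$ with $\mathbb C$, and consider on $[0,\tau]$ the zero process of
$$\dot x=ix+\sum_{\alpha=1}^3e^{2\pi i\alpha/3}u_\alpha,\qquad u_\alpha\le0.$$
We have $k=2$ and $N(\alpha,t,0)=e^{i(2\pi\alpha/3-t)}$. The process is normal, and the values on each segment span the plane. Two values of $N$ are opposite exactly when $\tau\ge\pi/3$. By Theorem 3.8(b), this is a Kyparisis process if and only if $\tau<\pi/3$. So the equivalence can hold even though the direction of $N$ varies along every segment.

Let us return to the one-sided definition. In Examples 4.7 and 4.8 of [4] there are two segments, and $N$ is constant on each. The process is therefore a Kyparisis process. Those examples work because the sign condition is imposed on $\nu(0)=1$ and not on $\nu(0+)=-1$. This effect can be produced at every nontrivial process.

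**Theorem 3.11.** *Let $(x_0,u_0)$ be normal, with corank $k\ge1$. There is a cost $L$ such that the process solves* P($L$) *globally, $\Lambda(L)$ is a singleton $\{(0,\mu)\}$, and the process is not normal relative to $S_1(\mu)$. If at most $k$ inequalities are active on all of $T_1$, and in particular if $r=1$, one can take $L=L_M$ for a system of weights.*

*Proof.* The points of $K$ whose times are interior to some $T_j$ are dense, so they form a determining set. Finitely many of their images generate the cone $V$. Hence there is a finite determining set $F$ of such points. Let $\sigma_1<\dots<\sigma_l$ be its times, and put $\sigma_{l+1}=t_1$.

Define $\rho(t)=1$ on $[t_0,\sigma_1]$ and $\rho(t)=t-\sigma_j$ on $(\sigma_j,\sigma_{j+1}]$. Set
$$\mu_\alpha(t)=\rho(t)\,|N(\alpha,t,u_0(t))|,\qquad\mu_\beta=0,\qquad L=-\langle\mu(t),\varphi\rangle.$$
The process solves P($L$) globally, and $(0,\mu)\in\Lambda(L)$. Since $F\subset Z_2(\mu)$, the multiplier is unique. Since $\rho>0$, the map $N$ vanishes on $Z_1(\mu)$, so this set is not determining.

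For the last assertion, Theorem 3.6 allows us to assume the sampling property. Let $Z$ consist of $N^{-1}(0)$ and the left endpoints of the segments on which $N$ has no zero. It meets every segment, so it is determining. Lemmas 2.3 and 3.5 give weights with zero set $Z$ and a unique multiplier. The left endpoints over $T_2,\dots,T_\ell$ do not lie over the graph of $u_0$, so they are not in $Z_1(\mu)$. Hence $N$ takes at most $k$ nonzero values on $Z_1(\mu)$, which is therefore not determining. □

**4. Control-affine systems.** For isoperimetric problems, the theorem of Kyparisis holds at every admissible arc [4, Theorem 3.9]. We now ask which control systems share this feature. Consider
$$\dot x=f_0(x)+\sum_1^mu_if_i(x),\qquad\varphi_i(u)=\tfrac12(u_i^2-1)\le0\quad(1\le i\le m),\tag{3}$$
where the $f_i$ are $C^\infty$ vector fields on $\mathbb R^n$ and none of $f_1,\dots,f_m$ is identically zero. The rank assumption holds at every process.

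We impose the *strong accessibility rank condition* (see [12]): in the Lie algebra generated by $f_0,\dots,f_m$, the ideal generated by $f_1,\dots,f_m$ spans $\mathbb R^n$ at every point. For linear systems this is Kalman's condition. Our convention is $[g,h]=h'g-g'h$.

Write $g_w=f_0+\sum w_if_i$. Along a process, let $\Phi$ solve $\dot\Phi=g_{u_0(t)}'(x_0(t))\Phi$ with $\Phi(t_0)=I$, and put
$$\gamma_i(t)=\Phi(t)^{-1}f_i(x_0(t)).$$
Differentiation and Definition 3.1 give, for $(z,\nu)\in V$,
$$\dot\gamma_i(t)=\Phi(t)^{-1}[g_{u_0(t)},f_i](x_0(t)),\qquad u_{0i}(t)\nu_i(t)=\langle z(t_0),\gamma_i(t)\rangle.\tag{4}$$
If the process is *bang-bang*, meaning that $u_0$ takes its values in the vertex set $\{-1,1\}^m$, then
$$V=\mathbb R^n,\qquad N(i,t,u)=u_i\gamma_i(t).\tag{5}$$

We shall use two classical facts (see [1, Chapters 5 and 8]). Suppose a family of smooth vector fields on $\mathbb R^d$ generates a Lie algebra of rank $d$ at every point.

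- *Rashevskii–Chow theorem.* Any two points can be joined by finitely many integral arcs of the family, each run in either direction.
- *Krener's construction* [7]. For every point $y$ and every $\varepsilon>0$, there are fields $Y_1,\dots,Y_d$ in the family such that $h\mapsto e^{h_dY_d}\circ\dots\circ e^{h_1Y_1}(y)$ is defined and has rank $d$ at some $h\in(0,\varepsilon)^d$.

**Theorem 4.1.** *Under the assumptions above, the following are equivalent:*

a. *Every admissible process of (3), on every interval and with any endpoints, is a Kyparisis process.*

b. *The fields $f_1,\dots,f_m$ have no zeros, and*
$$[f_j,f_i](x)\in\mathbb Rf_i(x)\qquad(x\in\mathbb R^n,\ 0\le j\le m,\ 1\le i\le m).$$

*If (b) fails, there are bang-bang counterexamples to (a) on arbitrarily short intervals. If the fields are also analytic, their costs can be taken to be polynomials in $(t,u)$.*

*Proof.* (b) ⇒ (a): We have $[f_j,f_i]=c_{ji}f_i$ with smooth functions $c_{ji}$. By (4), $\gamma_i(t)=\rho_i(t)\gamma_i(t_0)$, where $\rho_i$ is continuous and positive. Let $v=(z,\nu)\in V$ and $\kappa_i=\langle z(t_0),\gamma_i(t_0)\rangle$, so that $u_{0i}\nu_i=\kappa_i\rho_i$.

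If $\kappa_i=0$, complementarity gives $\nu_i=u_{0i}^2\nu_i\equiv0$. If $\kappa_i\ne0$, then $v$ has no zero on the segments of the $i$th constraint. In either case, if $v$ is nonnegative at one point of a segment, it is nonnegative on the whole segment. The sampling property follows, and Theorem 3.6 gives (a).

(a) ⇒ (b): Suppose (b) fails. We construct a bang-bang process in three steps.

*Step 1.* We claim that there are an index $i$, a vertex $w$, and an arbitrarily short integral arc of $g_w$ whose end times $\sigma,\sigma'$, taken in a suitable order, satisfy
$$\gamma_i(\sigma')\notin\mathbb R\gamma_i(\sigma).\tag{6}$$
This relation survives any extension of the arc to a longer process, since an extension only multiplies $\gamma_i$ by a constant invertible matrix.

Observe that the fields $g_w$, with $w$ a vertex, have the same linear span as $f_0,\dots,f_m$. Suppose first that some control field $f_i$ has a zero. By the Rashevskii–Chow theorem, we can join this zero to a point where $f_i\ne0$ by integral arcs of the $g_w$. Subdivide them into short arcs. On one of these, $f_i$ vanishes at one end and not at the other, which gives (6).

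Suppose next that no control field has a zero. Then $[g_w,f_i](y)\notin\mathbb Rf_i(y)$ for some $i$, some vertex $w$ and some point $y$. Along the integral curve of $g_w$ leaving $y$ at time $\sigma$, formula (4) gives $\dot\gamma_i(\sigma)\notin\mathbb R\gamma_i(\sigma)$. So (6) holds for all $\sigma'>\sigma$ close to $\sigma$. This proves the claim.

Precede and follow this arc by short arcs of $g_{-w}$. The $i$th control now jumps at both $\sigma$ and $\sigma'$. Let $y'$ be the final point reached.

*Step 2.* Consider the fields $(1,g_w)$ on $\mathbb R\times\mathbb R^n$, with $w$ ranging over the vertices. Their linear span contains $(1,f_0)$ and $(0,f_1),\dots,(0,f_m)$. By strong accessibility, their Lie algebra has rank $n+1$ everywhere. Apply Krener's construction at $(0,y')$, and append to our process the resulting $n+1$ short arcs, with controls $w^0,\dots,w^n$. This completes the definition of $(x_0,u_0)$ and of $T$.

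The vector $a_j=\Phi(t)^{-1}g_{w^j}(x_0(t))$ is constant on the $j$th appended arc. The derivative of Krener's map with respect to the duration of that arc is $(1,\Phi(t_1)a_j)$. Hence $(1,a_0),\dots,(1,a_n)$ are linearly independent. If $\tau_j$ is the time at which arcs $j-1$ and $j$ meet, the vectors
$$a_j-a_{j-1}=\sum_{l=1}^m(w^j_l-w^{j-1}_l)\,\gamma_l(\tau_j)\qquad(1\le j\le n)$$
therefore form a basis of $\mathbb R^n$. It follows that $\mathbb R^n$ is spanned by
$$\Gamma=\{\gamma_l(\tau)\mid u_{0l}\text{ jumps at }\tau\}.$$

*Step 3.* By (5), both $\Gamma$ and $-\Gamma$ lie in $N(K)$. Thus $K$ is determining, and every subspace spanned by a subset of $\Gamma$ is balanced.

By (6), we can choose in $\Gamma$ a basis of $\mathbb R^n$ that contains $\gamma_i(\sigma')$, and also contains $\gamma_i(\sigma)$ if this vector is nonzero. Remove $\gamma_i(\sigma')$, and let $W$ be the span of the remaining basis vectors. It is a balanced hyperplane, and so a maximal proper balanced subspace.

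The segment of the $i$th constraint between $\sigma$ and $\sigma'$ has one endpoint in $N^{-1}(W)$ and the other outside it. By Proposition 2.4(b), the sampling property fails. By Theorem 3.6, the process is not a Kyparisis process.

All the arcs could be taken arbitrarily short. Finally, if the fields are analytic, the process satisfies (A). The cost $\frac12\sum M_i(t,u)(1-u_i^2)$ can then be chosen polynomial. □

**Corollary 4.2.** *Under the same assumptions, suppose every process of (3) is a Kyparisis process. Then $m\ge n$. If $m=n$, every point has a neighborhood with coordinates in which the system is*
$$\dot x_i=a_i(x_i)+u_i\qquad(1\le i\le n).$$

*Proof.* By Theorem 4.1(b), the combinations of $f_1,\dots,f_m$ with smooth coefficients are closed under brackets with $f_0,\dots,f_m$. They therefore contain the ideal in the rank condition. Hence $f_1,\dots,f_m$ span $\mathbb R^n$ at every point, and $m\ge n$.

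If $m=n$, these fields are pointwise independent. For $i\ne j$, the bracket $[f_i,f_j]$ is parallel to both $f_i$ and $f_j$, so it vanishes. Choose coordinates on a box in which $f_i=\partial/\partial x_i$. The condition on $[f_0,f_i]$ then says that the $j$th component of $f_0$ does not depend on $x_i$ for $i\ne j$. □

For a controllable linear system $\dot x=Ax+Bu$ in which $B$ has no zero column, condition (b) of Theorem 4.1 says that every column of $B$ is an eigenvector of $A$. With a single input, the failure extends to all nontrivial processes.

**Corollary 4.3.** *Let $\dot x=Ax+bu$ be a system of the form (3) with $m=1$, $n\ge2$ and $(A,b)$ controllable. Then no process which is normal but not strongly normal is a Kyparisis process.*

*Proof.* The values of $\gamma_1(t)=e^{-(t-t_0)A}b$ on any nondegenerate interval span $\mathbb R^n$. If $|u_0|<1$ at some time, the same holds on an interval, and (4) gives $k=0$. So the process is bang-bang, and $k=n$.

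If $u_0$ has no jump, Theorem 3.8(a) applies. If it has a jump, $N$ takes two opposite values there. Since $k\ge2$, Theorem 3.8(b) applies. □

**Example 4.4.** Take $\dot x_1=x_2$, $\dot x_2=u$ on $[0,3]$. Let $u_0=-1$ on $(1,2]$ and $u_0=1$ elsewhere, and prescribe the endpoints of a corresponding trajectory. This process minimizes the cost
$$L=\tfrac12(t-1)^2(t-3)^2(1-u^2),$$
with $p=0$ and $\mu(t)=(t-1)^2(t-3)^2$. The elements of $V$ have $\nu=u_0z_2$, where $z_2$ is an arbitrary affine function.

Suppose $\mu+\nu\ge0$. The two limits at $t=1$ give $z_2=c(t-1)$, and the value at $t=3$ gives $c\ge0$. Near $t=1$ we have $\nu=-c|t-1|$ and $\mu=O((t-1)^2)$, so $c\le0$. The multiplier is therefore unique. Yet the choice $c=1$ gives $\nu(1\pm)=0$ and $\nu(3)=2$, so the process is not even bilaterally normal relative to $S_1(\mu)$.
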